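# Multi-round Master-Worker Computing: Optimal Peer Punishment Is Polynomial with Three Actions and NP-hard with Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master that employs the same workers repeatedly can let them police each other. What they can enforce depends on their minmax payoffs. We determine the complexity of these payoffs for arbitrary anonymous reward schemes, given as explicit tables, with a fixed number of actions and independently randomizing workers. Suppose the punishers have $k\ge2$ actions and the punished worker has $r$. Comparing the minmax payoff with a given rational takes polynomial time if $k=2$ or $r\le3$, and is NP-hard otherwise. The same condition determines whether boundedly many different mixed strategies always suffice for an optimal punishment.

We apply this to the repeated game with public strategies and limit-of-means payoffs, in which the master announces only counts. With at most three actions, an $\varepsilon$-equilibrium that is nearly optimal for the master can be computed in time polynomial in the input and $\log(1/\varepsilon)$. With four actions, deciding whether honesty is enforceable is NP-hard. With 27 actions, finding any plan together with punishments that approximately enforce it is PPAD-complete. The hardness results concern exact computation or exponentially small error.

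## I. Introduction

*Motivation and prior work.* In master-worker computing, a task is replicated among selfish workers who may prefer not to compute it. Fernández Anta, Georgiou, Mosteiro and Pareja [1] proposed to treat this interaction as a repeated game. The master publishes how often each answer was returned. Workers who see evidence of a deviation hold the deviator to its *minmax payoff*, the lowest payoff they can force on it. The design method is to compute that payoff and then select a good behavior among those that pay every worker at least as much.

They carried this out for one reward scheme, with two actions and a penalty proportional to the number of cheaters. Constant penalties were left open. Their calculation for mixed strategies lets all punishers share one cheating probability, which is not enough for general schemes. For instance, if a worker loses only when exactly one of its two colleagues cheats, the optimal punishment is asymmetric. Workers may also have further actions, such as not replying [2]. This raises the question of how far the method can be taken.

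For two players, equilibria of repeated games can be computed efficiently [3]. For three players, Borgs et al. [4] showed that minmax payoffs are NP-hard and that equilibria of the repeated game are PPAD-hard under randomized reductions. Their games need many actions. Hansen et al. [5] compute the minmax payoff in polynomial time when the punished player has few actions and the number of players is fixed.

Master-worker games have many players and few actions. They are also *anonymous*: a worker's payoff depends on its own action and on how many others choose each action. One-shot equilibria of anonymous games are PPAD-complete at exponentially small error [6], and Liu [7] recently proved this for two actions. For minmax payoffs, the best general method we know is to search the covers of [8], [9], which takes time quasi-polynomial in $1/\varepsilon$.

*Our approach.* We write a mixed strategy as a linear form and the distribution of the counts as a product of such forms. When the punished worker has three actions, two punishers who mix differently over the same three actions can be moved without raising its best payoff. This reduces the problem to a constant number of variables. When it has four actions, its payoffs can force every punisher close to a parabola in the simplex. A punisher on the parabola acts like two independent tosses of one coin, so payoffs can express quadratic optimization problems.

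*Contribution.* Throughout, payoffs are explicit tables, the number of actions is fixed, and workers randomize independently.

- If the punishers have two actions, or the punished worker has at most three, some optimal punishment uses boundedly many different strategies. The minmax payoff can then be compared exactly with any rational in polynomial time (Theorem 4).
- With at most three actions, the master can compute a nearly optimal $\varepsilon$-equilibrium in public strategies, for limit-of-means payoffs, in time polynomial in the input and $\log(1/\varepsilon)$ (Theorem 5). By [7], repetition makes these games easier than their one-shot versions, unless PPAD is solvable in polynomial time. The algorithm covers constant penalties for all parameter values.
- In every remaining case the minmax payoff is NP-hard, and all punishers may need different strategies (Theorem 9). Deciding whether honesty is enforceable is NP-hard for identical workers with four actions (Theorem 10).
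- With 27 actions, finding any plan together with punishments that enforce it up to exponentially small error is PPAD-complete (Theorem 13).

*Other related work.* Theorem 4 extends Hoeffding's extremal principle for sums of independent coins [10]. Its two-action case is essentially known; see Riener and Schabert [11]. The bound on supports goes back to Shapley and Snow [12] and is used in [5]. The new step is Lemma 3.

Our deviation test combines the pairwise identifiability of Fudenberg, Levine and Maskin [13] with a statistical trigger in the style of Radner [14]; see also [15]. The linear program in Theorem 5 follows Papadimitriou and Roughgarden [16]. Section V takes its zero-sum argument from [4], the use of probabilities as labels from [6], and the selection of a label by a polynomial root from [7]. Cryptographic ways around the hardness in [4] are studied in [17]. We make no claim about correlated punishments or equilibria that use private histories.

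## II. Model

*The master-workers framework.* There are $n$ workers and a fixed number $k\ge2$ of actions. The *histogram* of a group of workers records how many of them chose each action. A *table* assigns a number to every histogram.

Worker $i$ receives $u_i(a,h)$ when it chooses $a$ and the others have histogram $h$. The master's payoff $u_M$ is a table on histograms of all $n$ workers. The input lists these rational tables, which have polynomially many entries. The game is *symmetric* if all $u_i$ are equal. The game of [1], with any penalty rule based on the number of cheaters, is an instance with $k=2$.

We identify a mixed strategy $p$ with the linear form $\ell=\sum_ap_az_a$. The *law* of a profile of $m$ workers is
$$P=\ell_1\ell_2\cdots\ell_m .$$
The coefficient of $z^h$ in $P$ is the probability of histogram $h$. A table $F$ is therefore a linear functional on forms of degree $m$, and $F(P)$ is its expectation.

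The problem $\mathrm{Minmax}(k,r)$ takes tables $F_1,\dots,F_r$ for $m$ workers with $k$ actions, and a rational $\theta$. It asks whether
$$v=\min_P\max_bF_b(P)\le\theta ,$$
where $P$ ranges over laws. The minmax payoff $v_i$ of worker $i$ is the case $r=k$, $m=n-1$, $F_b=u_i(b,\cdot)$.

*The repeated game framework.* After each round the master announces the histogram. A strategy is *public* if its mixed action depends only on past announcements. An *$\varepsilon$-equilibrium* is a profile of public strategies with two properties. First, each worker's expected average payoff converges to some $U_i$. Second, no deviation by worker $i$, public or not, raises the limit superior of that average above $U_i+\varepsilon$.

A distribution over action profiles is *enforceable* if it pays every worker $i$ at least $v_i$. A *plan* is a finite list of rational mixed profiles with rational weights. An *$\varepsilon$-certificate* consists of a plan, with payoffs $U_i$, and for each $i$ a rational profile $\pi^i$ of the other workers such that
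$$\max_au_i(a,\pi^i)\le U_i+\varepsilon .$$

Counts do not name a deviator. Nevertheless, Algorithm 1 turns a certificate into an equilibrium. Its parameters are defined in the proof of Lemma 1.

> **Algorithm 1: Worker algorithm.**
> 1. Set $S_1,\dots,S_n\leftarrow0$.
> 2. In round $t$, play your part of the scheduled profile $p$.
> 3. Upon receiving the histogram $h$, add $\psi_i^p(h)$ to $S_i$ for every $i$.
> 4. If some $S_i>\varepsilon t+C$, accuse the least such $i$ and play your part of $\pi^i$ forever (worker $i$ plays action 1). Otherwise go to line 2.

**Lemma 1.**

(a) In an $\varepsilon$-equilibrium, $U_i\ge v_i-\varepsilon$ for each $i$. For every $\varepsilon'>\varepsilon$, there is a history at which the others' profile $\pi$ satisfies $\max_au_i(a,\pi)<U_i+\varepsilon'$.

(b) Let all payoffs lie in $[0,1]$ and let $\varepsilon>0$. From an $\varepsilon$-certificate one can compute in polynomial time parameters that make Algorithm 1 a $5\varepsilon$-equilibrium. Every payoff, including the master's, is within $2\varepsilon$ of its value under the plan.

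*Proof.* For (a), let $i$ play a best reply to the others' current mixed profile in every round. It earns at least $v_i$ per round, and at most $U_i+\varepsilon$ on average in the limit.

For (b), move each strategy in the plan by at most $\varepsilon/n$ in total variation, so that the $n$ strategies of each profile are distinct. Schedule the profiles cyclically according to their weights.

Fix one profile $p$, with law $P=\prod_j\ell_j$. Let $T$ be the space of linear forms whose coefficients sum to zero. The sum $\mathbb RP+\sum_jT\,P/\ell_j$ is direct. Indeed, if $cP+\sum_jw_jP/\ell_j=0$ with $w_j\in T$, then $\ell_j$ divides $w_j$, which forces $w_j=0$. By linear algebra we can therefore compute tables $\psi_i^p$ with $\psi_i^p(P)=0$ and, for $w\in T$,
$$\psi_i^p(wP/\ell_j)=\begin{cases}\sum_aw_a\,u_i(a,p_{-i})&j=i,\\0&j\ne i.\end{cases}$$
When only $j$ deviates, the expectation of $\psi_j^p$ is its gain in that round, and every other $\psi_i^p$ has expectation zero.

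Let $B\ge1$ bound all these tables in absolute value, and put $C=nB^2/\varepsilon^2$. Suppose at most one worker deviates. Until an accusation, the score of a compliant worker is a martingale with increments in $[-B,B]$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, it ever exceeds $\varepsilon t+C$ with probability at most $e^{-2\varepsilon C/B^2}\le\varepsilon/n$. So a false accusation has probability at most $\varepsilon$. Without deviations, the expected averages therefore converge to within $2\varepsilon$ of the plan's payoffs.

Now let $j$ deviate, and let $U_j$ be its payoff under the plan. Its expected gain over the schedule, up to round $t$ or an earlier accusation, equals its expected score. This is at most $\varepsilon t+C+B$. The schedule pays it at most $U_j+\varepsilon$ per round on average, and so does $\pi^j$. False accusations add at most $\varepsilon$ per round. Its limiting payoff is thus at most $U_j+3\varepsilon$. ∎

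## III. Few Actions (simple punishments)

We first study minimizers that are unique. In Lemmas 2 and 3, $G=(G_1,\dots,G_r)$ is a list of tables such that exactly one law $P^*$ minimizes $\max_bG_b$. We fix a profile with that law and write $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** Let $W$ be a linear space of forms such that $P^*+w$ is a law for all small $w\in W$. Then $G(w)\notin\mathbb R\mathbf 1$ for every nonzero $w\in W$. Consequently:

(a) every strategy in the profile is supported on at most $r$ actions;

(b) at most $r-1$ different strategies have a given pair of actions as their support.

*Proof.* Suppose $G(w)=c\mathbf 1$ with $w\ne0$. Changing the sign of $w$, we may assume $c\le0$. Then $P^*+tw$ is another minimizer for small $t>0$, a contradiction. In particular $\dim W\le r-1$.

For (a), take $W=\{wP^*/\ell\}$, where $\ell$ is the strategy and $w$ ranges over linear forms on its support with coefficient sum zero.

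For (b), let $Q$ be the product of $s$ different strategies with support $\{1,2\}$. The polynomial $Q(z_1,1)$ has $s$ simple negative roots. Let $w$ be a small form of degree $s$ in $z_1,z_2$ with $w(1,1)=0$. Then $(Q+w)(z_1,1)$ also has $s$ negative roots, and $(Q+w)(1,1)=1$. So $Q+w$ is a product of $s$ strategies. The forms $wP^*/Q$ span a space of dimension $s$, and hence $s\le r-1$. ∎

The argument for (b) does not extend to larger supports, because a perturbed product of linear forms in three variables usually does not factor. We use a curve of laws instead.

**Lemma 3.** Two workers whose strategies have the same support, of size exactly $r$, use the same strategy.

*Proof.* Suppose their strategies are $\ell\ne\ell'$. Let $T$ be the space of linear forms on the common support with coefficient sum zero, so $\dim T=r-1$. Put $R=P^*/(\ell\ell')$, and define the symmetric bilinear map
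$$B(w,w')=G(ww'R)\in\mathbb R^r .$$
By Lemma 2, the maps $B(\ell,\cdot)$ and $B(\ell',\cdot)$ are injective on $T$. Their images $V$ and $V'$ are hyperplanes.

If $V\ne V'$, there are $w,w'\in T$ with $B(w,\ell')+B(\ell,w')=-\mathbf 1$. The strategies $\ell+tw$ and $\ell'+tw'$ then lower every $G_b$ by $t+O(t^2)$, which is impossible. So $V=V'$.

Let $d=\ell'-\ell\in T$. For every $w\in T$,
$$B(d,w)=B(\ell',w)-B(\ell,w)\in V .$$
Thus $B(\ell+td,\cdot)$ maps $T$ into $V$. It is an isomorphism at $t=0$, and hence for small $t$. Since $B(d,\ell')\in V$, there is $w_t\in T$, tending to zero with $t$, such that $B(\ell+td,w_t)=-tB(d,\ell')$. This says exactly that
$$B(\ell+td,\ \ell'+w_t)=B(\ell,\ell').$$
For small $t>0$ both arguments are strategies, so they give a minimizing law. Uniqueness implies $(\ell+td)(\ell'+w_t)=\ell\ell'$. But $\ell+td$ is proportional to neither $\ell$ nor $\ell'$, which contradicts unique factorization. ∎

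Put $K=(r-1)\binom k2+\binom k3$. The two lemmas lead to the following algorithm.

> **Algorithm 2: Deciding whether $v\le\theta$.**
> 1. Enumerate the nonnegative integer solutions of $m_1+\dots+m_{K+k}=m$.
> 2. For each, decide whether there are strategies $\ell_1,\dots,\ell_K$ with $F_b\big(\ell_1^{m_1}\cdots\ell_K^{m_K}z_1^{m_{K+1}}\cdots z_k^{m_{K+k}}\big)\le\theta$ for all $b$.
> 3. Accept if some answer is positive.

**Theorem 4.** Fix $k$ and $r$ with $k=2$ or $r\le3$. Every instance of $\mathrm{Minmax}(k,r)$ has an optimal profile with at most $K$ different non-pure strategies, and Algorithm 2 decides it in polynomial time. In time polynomial in the input and $\log(1/\varepsilon)$, one can also compute a rational $\underline v\le v$ and a rational profile with $\max_bF_b\le\underline v+\varepsilon$.

*Proof.* Let $f=\max_bF_b$, and use the Euclidean norm on coefficients. For $\eta>0$, let $P_\eta$ minimize $f(P)-\eta\|P\|^2$ over laws. Set $G_b(P)=F_b(P)-2\eta\langle P_\eta,P\rangle$. Every law satisfies
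$$\max_bG_b(P)-\max_bG_b(P_\eta)\ge\eta\|P-P_\eta\|^2 .$$
So Lemmas 2 and 3 apply to $P_\eta$. All supports have size at most three. Each pair of actions carries at most $r-1$ strategies. A triple can occur only if $r=3$, and then it carries at most one. Hence there are at most $K$ different non-pure strategies.

The profiles with this property form a compact set, and $f(P_\eta)\le v+\eta$. Letting $\eta\to0$ proves the first claim and the correctness of Algorithm 2.

Line 1 has polynomially many cases. Line 2 is an existential sentence over the reals with a constant number of variables and degree at most $m$. Such sentences are decidable in polynomial time [18]. Binary search on $\theta$ gives $\underline v$ within $\varepsilon/4$ of $v$. Bisecting the variables with the same decision procedure locates a profile of value at most $\underline v+\varepsilon/2$ to polynomially many bits. Rounding it gives the required profile. ∎

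With two actions, some optimal punishment therefore consists of sure cheaters, honest workers, and one group that shares a cheating probability. With three actions, seven mixed strategies suffice besides the pure ones.

**Theorem 5.** Let $k\le3$, let payoffs lie in $[0,1]$, and let OPT be the master's largest payoff from an enforceable distribution.

(a) Whether a given plan is enforceable can be decided in polynomial time.

(b) In time polynomial in the input and $\log(1/\varepsilon)$, one can compute an $\varepsilon$-certificate whose plan pays the master at least OPT. It yields a $5\varepsilon$-equilibrium that pays the master at least $\mathrm{OPT}-2\varepsilon$.

(c) No exact equilibrium in public strategies pays the master more than OPT.

*Proof.* Part (a) follows from Theorem 4. For (c), every limit point of the expected frequencies of action profiles is enforceable by Lemma 1(a).

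For (b), compute $\underline v_i$ and $\pi^i$ by Theorem 4. Use a variable $\mu_h\ge0$ for the probability of the full histogram $h$. Use $x_{iah}\ge0$ for the probability that $h$ occurs and $i$ plays $a$. Maximize $\sum_h\mu_hu_M(h)$ subject to
$$\sum_h\mu_h=1,\qquad\sum_ax_{iah}=\mu_h,\qquad\sum_ix_{iah}=h_a\mu_h,\qquad\sum_{a,h:\,h_a>0}x_{iah}\,u_i(a,h-\mathbf e_a)\ge\underline v_i .$$
Every enforceable distribution is feasible. One exists, since a Nash equilibrium of the stage game is enforceable.

For $\mu_h>0$, the matrix $(x_{iah}/\mu_h)_{i,a}$ lies in a transportation polytope with integer margins. It can be decomposed in polynomial time into vertices, which are pure profiles with histogram $h$. These profiles form the plan. Lemma 1(b) gives the equilibrium. ∎

## IV. One More Action Hurts (hard punishments)

In this section the punishers have three actions, which we identify with the points $(1,1)$, $(-1,1)$ and $(0,-1)$. A strategy is a point $(x,y)$ of their triangle, which contains the arc $y=x^2$, $|x|\le1$.

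Consider a polynomial in $(x_i,y_i)_{i\le m}$ that is symmetric in the workers and affine in each pair $(x_i,y_i)$. It is the expectation of a table, namely its restriction to pure profiles. We identify the two.

Fix a rational $\sigma\in[0,m]$, and let
$$D=\sum_i(y_i-x_i^2)^2 .$$
Call a profile *regular* if $D=0$, $\sum_ix_i=0$ and $\sum_ix_i^2=\sigma$.

**Lemma 6.** There are four explicit tables $\Gamma_b$ that vanish at regular profiles and satisfy $\max_b\Gamma_b\ge D$ at all profiles.

*Proof.* Write $A=\sum x_i$, $X=\sum x_i^2$ and $Y=\sum y_i$. Let $\sum'$ range over ordered tuples of distinct indices. The following are tables:
$$L_1=A,\qquad L_2=Y-\sigma,\qquad L_3=\sigma+{\sum}'x_ix_j,\qquad L_4=-L_1-L_2-L_3,$$
$$\widehat D=\frac{\sigma^2}2-{\sum}'y_iy_j-{\sum}'x_ix_jy_l-\frac16{\sum}'x_ix_jx_lx_q .$$
Inclusion-exclusion gives
$$\begin{aligned}{\sum}'y_iy_j&=Y^2-\sum y_i^2,\\{\sum}'x_ix_jy_l&=A^2Y-XY-2A\sum x_iy_i+2\sum x_i^2y_i,\\{\sum}'x_ix_jx_lx_q&=A^4-6A^2X+3X^2+8A\sum x_i^3-6\sum x_i^4 .\end{aligned}$$
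Therefore
$$\widehat D-D=\frac{\sigma^2-Y^2}2-\frac{(X-Y)^2}2+A\Big(A(X-Y)+2\sum x_iy_i-\frac{A^3}6-\frac43\sum x_i^3\Big).\tag{1}$$

Let $\lambda=\max_bL_b$. The $L_b$ sum to zero, so $|L_b|\le3\lambda$. We also have $X-Y=A^2-L_2-L_3$, $|A|\le m$ and $|X-Y|\le2m$. The three terms on the right of (1) are thus at most $3m\lambda$, $9m^2\lambda$ and $17m^3\lambda$ in absolute value.

Hence $\Gamma_b=\widehat D+30m^3L_b$ satisfies $\max_b\Gamma_b\ge D$. At a regular profile all $L_b$ vanish, and $\widehat D=D=0$. ∎

Write $P_x(z)=\prod_i(z-x_i)$. Up to sign, its coefficients are the elementary symmetric polynomials $e_a(x)$.

**Lemma 7.** Let $Q(x)$ be a rational polynomial of degree at most two in the coefficients of $P_x$, and let $\gamma>0$ be rational. In polynomial time one can compute four tables $F_b$ such that
$$\max_bF_b\ge Q(x)+D-\gamma$$
at all profiles, and $F_1=\dots=F_4=Q(x)$ at regular profiles.

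*Proof.* The polynomial $Q$ is symmetric and has degree at most two in each $x_i$. Replacing every $x_i^2$ by $y_i$ gives a table $\widehat Q$. It is computable in polynomial time, because $e_ae_b$ becomes the coefficient of $s^at^b$ in $\prod_i(1+(s+t)x_i+st\,y_i)$.

Let $\Lambda$ be $4^m$ times the sum of the absolute coefficients of $Q$ as a polynomial in the $e_a$. The replacement changes each monomial in $x$ by at most $\sum_i|y_i-x_i^2|\le\sqrt{mD}$. So $|\widehat Q-Q|\le\Lambda\sqrt{mD}$.

Take $M=m\Lambda^2/(4\gamma)$ and $F_b=(M+1)\Gamma_b+\widehat Q$. The claims follow from Lemma 6 and $MD-\Lambda\sqrt{mD}\ge-\gamma$. ∎

As a first application, four tables can assign a different strategy to every punisher. Put $\tau_j=(2j-m-1)/(m+1)$ for $1\le j\le m$.

**Lemma 8.** For rational $0<\rho<1/(m+1)$, one can compute in polynomial time four tables $\Phi_b$ that vanish at the profile $(\tau_j,\tau_j^2)_j$ and have the following property. If $\max_b\Phi_b\le\rho^2/2$, then, after renumbering, $|x_j-\tau_j|<\rho$ and strategy $j$ is within total variation $2\rho$ of $(\tau_j,\tau_j^2)$.

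*Proof.* Apply Lemma 7 with $\sigma=\sum\tau_j^2$, $\gamma=\rho^2/2$ and
$$Q(x)=\sum_{z\in\{\tau_j\pm\rho\,:\,j\le m\}}\Big(\frac{P_x(z)}{P_\tau(z)}-1\Big)^2 .$$
The stated profile is regular and has $Q=0$.

If $\max_b\Phi_b\le\rho^2/2$, then $Q+D\le\rho^2<1$. So $P_x$ and $P_\tau$ have the same signs at the points $\tau_j\pm\rho$. Each of the $m$ disjoint intervals $(\tau_j-\rho,\tau_j+\rho)$ thus contains a root, which we call $x_j$. Also $|y_j-x_j^2|\le\rho$, so $|y_j-\tau_j^2|\le3\rho$. The probabilities of the three actions are $(1+y)/4\pm x/2$ and $(1-y)/2$, which gives the bound. ∎

**Theorem 9.** Fix $k\ge3$ and $r\ge4$.

(a) For every $m$, some instance of $\mathrm{Minmax}(k,r)$ has $m$ different strategies in every optimal profile.

(b) $\mathrm{Minmax}(k,r)$ is NP-hard.

*Proof.* By duplicating actions and tables, we may take $k=3$ and $r=4$. Part (a) follows from Lemma 8, whose instance has $v\le0$.

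For (b), take a graph with $N\ge2$ vertices and independence number $\alpha$. Let
$$q(s)=\sum_js_j^2+2\sum_{\text{edges }jl}s_js_l .$$
By the Motzkin-Straus theorem [19], the minimum of $q$ on the probability simplex is $1/\alpha$. We encode $s_j$ by how far a double root has split.

*Construction.* Put $m=4N$, $c_j=j/(N+1)$, $\rho=1/(4N+4)$ and
$$P_0(z)=\prod_{j=1}^N(z-c_j)^2\big((z+c_j)^2-\rho^2\big).$$
Its roots lie in $(-1,1)$ and sum to zero. Let $\sigma$ be the sum of their squares, and let $\kappa_j=P_0''(c_j)>0$.

Let $H_j$ be the polynomial of degree less than $3N$ that equals 1 at $c_j$, equals 0 at the other $c_l$, and has $H_j'(c_l)=H_j''(c_l)=0$ for all $l$. Choose $\eta>0$ so that $\eta$ times the sum of the absolute coefficients of each $H_j$ is less than $\rho^m$. Define
$$s_j(x)=-P_x(c_j)/\eta,\qquad E(x)=\Big(\sum_js_j(x)-1\Big)^2+\sum_j\bigg[\frac{P_x'(c_j)^2}{\eta\kappa_j}+\Big(\frac{P_x''(c_j)}{\kappa_j}-1\Big)^2\bigg].$$
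Finally, set
$$\gamma=\frac1{8N^2},\qquad\beta=\frac\gamma{9N},\qquad Q(x)=q(s(x))+\frac{1+N^24^m/\eta^2}{\beta^2}\,E(x).$$
All these numbers can be taken of polynomial length, and $Q$ is quadratic in the coefficients of $P_x$. Let $F_b$ be the tables of Lemma 7.

*Upper bound.* Let $s$ minimize $q$ on the simplex, and put $\widetilde P=P_0-\eta\sum_js_jH_j$. At the points $\pm c_j\pm2\rho$ we have $P_0\ge\rho^m$. At the points $-c_j$ we have $P_0\le-\rho^m$. By the choice of $\eta$, $\widetilde P$ has the same signs there. So it has two roots within $2\rho$ of each $-c_j$.

Also $\widetilde P(c_j)=-\eta s_j\le0$ and $\widetilde P'(c_j)=0$. So it has two roots, counted with multiplicity, within $2\rho$ of each $c_j$. Hence $\widetilde P=P_x$ for some $x\in[-1,1]^m$.

The perturbation has degree at most $3N-1\le m-3$, so it preserves the sum of the roots and the sum of their squares. The profile $(x_i,x_i^2)_i$ is therefore regular. It has $s(x)=s$ and $E(x)=0$, and thus $v\le1/\alpha$.

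*Lower bound.* Let $x\in[-1,1]^m$ be arbitrary. Since $|s_j(x)|\le2^m/\eta$, we have $Q(x)>1$ whenever $E(x)>\beta^2$.

Suppose $E(x)\le\beta^2$. Then $P_x''(c_j)\ge\kappa_j/2$. A polynomial with only real roots satisfies Laguerre's inequality $P_x'^2\ge P_xP_x''$, because $(P_x'/P_x)'=-\sum_i(z-x_i)^{-2}$. At $c_j$ this gives $s_j(x)\ge-2\beta^2\ge-\beta$. Also $|\sum_js_j(x)-1|\le\beta$. So $s(x)$ is within $\ell_1$-distance $3N\beta$ of the simplex, and $q(s(x))\ge1/\alpha-9N\beta$.

In both cases $Q(x)\ge1/\alpha-\gamma$. Lemma 7 gives $v\ge1/\alpha-2\gamma$.

Thus, for an integer $2\le a\le N$, we have $v\le1/a$ if $\alpha\ge a$, and $v\ge1/a+1/(2N^2)$ otherwise. ∎

The following theorem transfers this to the master's problem.

**Theorem 10.** For symmetric games with four actions, one of which is called honest, it is NP-hard to decide whether the all-honest profile is enforceable. The task of Theorem 5(b), with $\varepsilon$ in binary, is NP-hard for these games.

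*Proof.* Subtract $1/a$ from the tables above, so that either $v\le0$ or $v\ge1/(2N^2)$. Let $H\ge1$ bound their entries in absolute value. Use $m+1$ workers, and let action 4 be honest. A worker who plays $b$ receives:

- $F_b(h)$ if no other worker is honest;
- $0$ if all workers, including itself, are honest;
- $3H$ otherwise.

If $v\le0$, the all-honest profile is enforceable.

Suppose $v\ge1/(2N^2)$. Given a punishment, let $p$ be the probability that no punisher is honest. Conditioned on this event, the punishers are still independent. If $p\ge1/2$, some reply therefore earns at least $1/(4N^2)$. If $p<1/2$, action 1 earns at least $H$. So the minmax payoff is at least $1/(4N^2)$.

For the last claim, pay the master 1 when all workers are honest and 0 otherwise. Rescale the workers' payoffs to $[0,1]$, and take $\varepsilon$ below the rescaled gap. An $\varepsilon$-certificate that pays the master 1 exists exactly when $\mathrm{OPT}=1$. ∎

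## V. Many Actions (hard equilibria)

Theorem 10 leaves open whether *some* equilibrium is easy to find. We now build a zero-sum anonymous game in which every effective punishment, against any worker, solves a PPAD-hard problem. We first construct a game with named workers, and then remove the names using Lemma 8.

A *circuit* has $N$ gates. Gate $\nu$ has a color $\chi(\nu)\in\{1,2\}$ and an affine function $y_\nu:[0,1]^N\to[-1,1]$. This function depends on at most two gates, all of the other color. A *solution* is a point $X\in[0,1]^N$ with $|X_\nu-y_\nu(X)^+|\le1/100$ for all $\nu$, where $t^+=\max(t,0)$.

**Lemma 11.** Finding a solution of a circuit is PPAD-hard.

*Proof.* We reduce from Pure-Circuit, which is PPAD-complete [20]. There, every node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A NOR gate must output 1 if both inputs are 0, and 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must be Boolean, and both must equal the input if the input is Boolean.

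Read numbers at most $1/4$ as 0, numbers at least $3/4$ as 1, and the rest as $\bot$.

- Applying $(1-2t)^+$, $1-t$, $(2t-1)^+$ in this order gives a function $\theta_1$ that is 0 on $[0,\frac14]$ and 1 on $[\frac12,1]$.
- Applying $(2t-1)^+$, $(1-2t)^+$, $1-t$ in this order gives a function $\theta_2$ that is 0 on $[0,\frac12]$ and 1 on $[\frac34,1]$.

Implement PURIFY by $(\theta_1,\theta_2)$, and NOR by $(1-\theta_1(t)-\theta_1(t'))^+$. Give all these gates color 1, and read each through a copying gate of color 2. A gate and its copy add an error of at most $1/50$. Each output therefore has error at most $11/50<1/4$. ∎

**Lemma 12.** From a circuit one can construct in polynomial time a zero-sum game, not necessarily anonymous, in which each worker chooses one of five *marks* and the following hold.

(a) Each payoff is a sum of terms, each depending only on the multiset of marks of a set of at most two workers.

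(b) Given a worker $i$ and mixed strategies of the others, either some mark pays $i$ at least 2 in expectation, or those strategies yield a solution of the circuit in polynomial time.

*Proof.* Give each gate a team of $L$ workers. The marks are $0,\pm1,\pm2$. Let $X_\nu$ and $Z_\nu$ be the fractions of team $\nu$ that choose $\chi(\nu)$ and $-\chi(\nu)$. Define
$$g_\nu=y_\nu(X)-X_\nu,\qquad g'_\nu=-y_\nu(X)-Z_\nu,\qquad R_\nu=(X_\nu-Z_\nu-y_\nu(X))^2+X_\nu Z_\nu ,$$
and let $R=\frac1N\sum_\nu R_\nu$. A worker $i$ of team $\nu$ with mark $s_i$ provisionally receives
$$w_i=2\,[s_i=\chi(\nu)]\,g_\nu+2\,[s_i=-\chi(\nu)]\,g'_\nu-X_\nu g_\nu-Z_\nu g'_\nu+g_\nu g'_\nu+R,\tag{2}$$
where $[\cdot]$ is an indicator. Expanding shows that $X_\nu g_\nu+Z_\nu g'_\nu+g_\nu g'_\nu=-R_\nu$. So team $\nu$ receives $L(R-R_\nu)$ in total, and the game is zero-sum.

Drop the index $\nu$. Whenever $X,Z\ge0$, $X+Z\le1$ and $|y|\le1$, we have
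$$2\max(0,g,g')-Xg-Zg'+gg'\ge0.\tag{3}$$
This is immediate if $gg'\ge0$. If $g>0>g'$, the left side is $g(2-X-Z-y)-Zg'\ge0$. The remaining case is symmetric.

Fix $i$ and the others' strategies. Let $\bar X,\bar Z$ be the expected fractions when $i$ chooses mark 0. The fractions have variance at most $1/L$, and $i$ can change them by at most $1/L$. For a fixed mark, (2) is a quadratic in the fractions whose absolute coefficients have bounded sum. By (3), one of the marks $0,\pm\chi(\nu)$ gives
$$\mathbb E\,w_i\ge R(\bar X,\bar Z)-C_0/L$$
for an absolute constant $C_0$.

Let $\delta=1/(40000N)$. If $R(\bar X,\bar Z)\le\delta$, then $|\bar X_\nu-\bar Z_\nu-y_\nu(\bar X)|$ and $\min(\bar X_\nu,\bar Z_\nu)$ are at most $1/200$ for all $\nu$. Since $\bar X_\nu=(\bar X_\nu-\bar Z_\nu)^++\min(\bar X_\nu,\bar Z_\nu)$, the point $\bar X$ is then a solution. With $L=\lceil2C_0/\delta\rceil$, worker $i$ earns at least $\delta/2$ in every other case.

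It remains to obtain (a). Expand $w_i$ in its unique form as a combination of products of indicators $[s_j=s]$, $s\ne0$, of distinct workers. The products involve at most two workers. Their absolute coefficients sum to at most a constant $C_1$.

For two workers of the same color, the terms either have equal marks or come from some $X_\nu Z_\nu$. Together they are symmetric in the two marks.

For two workers of different colors, replace each product $[s_j=s][s_l=s']$ by
$$[s_j=s][s_l=s']+[s_j=s'][s_l=s].$$
This linear operation keeps the game zero-sum. The added terms vanish unless some worker chooses a nonzero mark of the wrong color. Make each such worker pay $C_1$ to every other worker. The game is still zero-sum and now satisfies (a). A worker of team $\nu$ who chooses $0$ or $\pm\chi(\nu)$ receives at least $w_i$. Multiplying all payoffs by $4/\delta$ gives (b). ∎

**Theorem 13.** For anonymous games with 27 actions, computing an $\varepsilon$-certificate, with $\varepsilon$ in binary, is PPAD-complete. Computing an $\varepsilon$-equilibrium in public strategies is PPAD-hard for every representation from which the mixed profiles it uses can be listed in polynomial time.

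*Proof.* An $\varepsilon$-Nash equilibrium $p$ of the stage game is a certificate, with plan $p$ and $\pi^i=p_{-i}$. Finding one is in PPAD [6], [21].

For hardness, take the game of Lemma 12, with $n$ workers. An action of the new game has two components. The first is a *label* $t$, which is one of the three actions of Section IV. The second is one of the five marks or one of four *bets*. A worker who bets counts as having mark 0. This gives $3\cdot9=27$ actions. Take $m=n$ in Lemma 8, and let $\ell_j$ be the label distribution $(\tau_j,\tau_j^2)$.

*Simulating names.* Let $S$ be a set of at most two workers, and let $\varphi$ be a function of their multiset of marks. The functions $1,x,y$ span all functions of a label. So some function $\zeta_S$ of the label has expectation $\prod_{j\in S}(\tau_l-\tau_j)$ under $\ell_l$, for every $l$. Define the table
$$\frac1{\prod_{l\notin S}\prod_{j\in S}(\tau_l-\tau_j)}\ \sum_{I:\,|I|=|S|}\varphi(\text{marks of }I)\prod_{l\notin I}\zeta_S(t_l).\tag{4}$$

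Suppose each worker $l$ has label distribution $\ell_l$. By independence across workers, every summand with $I\ne S$ has expectation zero. So (4) has expectation $\mathbb E\,\varphi(\text{marks of }S)$. This holds however a worker correlates its own mark and label.

Summing such tables gives tables $W_1,\dots,W_{n-1}$. Put $W_n=-\sum_{i<n}W_i$. Under these label distributions, $\mathbb E\,W_i$ is the expected payoff of worker $i$ in Lemma 12. Let $V\ge1$ bound all $|W_i|$.

*Enforcing the labels.* Take the tables $\Phi_b$ of Lemma 8 with $\rho=1/(4nV)$, applied to the labels of all $n$ workers. They vanish on $P=\prod_j\ell_j$. The $\ell_j$ are distinct, so a form of degree $n$ that is divisible by all of them is a multiple of $P$. The annihilator of an intersection of subspaces is the sum of their annihilators. We can therefore compute tables $\Phi_b^j$ with
$$\Phi_b=\sum_j\Phi_b^j,\qquad\Phi_b^j=0\text{ on all multiples of }\ell_j .$$

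Let $b_j$ be the bet of worker $j$, and interpret the tables with index $b_j$ as zero if $j$ does not bet. With $M=2(V+1)/\rho^2$, pay worker $i$
$$u_i=W_i+M\Big(\Phi_{b_i}-\sum_j\Phi^i_{b_j}\Big).$$
This depends only on the action of $i$ and the histogram. The payoffs sum to zero, and the construction takes polynomial time.

*Decoding a punishment.* Let $\pi$ be a profile of the others with $\max_au_i(a,\pi)<1$. Let $i$ draw its label from $\ell_i$ and choose its second component deterministically. Conditioned on the others' actions, the law of the labels is a multiple of $\ell_i$. So every $\Phi^i_{b_j}$ has expectation zero.

If some $\Phi_b$ had expectation above $\rho^2/2$, bet $b$ would pay at least $M\rho^2/2-V=1$. Hence Lemma 8 applies. After renumbering the other workers, every worker $j$ has a label distribution within $2\rho$ of $\ell_j$. Worker $i$ keeps its number.

Correct each label distribution to $\ell_j$, changing the label with probability at most $2\rho$ and leaving the mark unchanged. This changes $\mathbb E\,W_i$ by at most $4n\rho V=1$. So a mark worth at least 2 in Lemma 12 would pay at least 1 against $\pi$. There is no such mark, and Lemma 12(b) yields a solution of the circuit.

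In a zero-sum game, every plan and every equilibrium pays some worker $i$ at most 0. In a $\frac12$-certificate, $\pi^i$ then satisfies $\max_au_i(a,\pi^i)<1$. In a $\frac12$-equilibrium, some profile that it uses satisfies this inequality by Lemma 1(a). Rescaling payoffs to $[0,1]$ replaces $\frac12$ by an $\varepsilon$ of polynomial length. ∎

## VI. Conclusions

The design method of [1] can be carried out efficiently for every anonymous reward scheme with at most three actions. Unless P = NP, it cannot be carried out exactly in polynomial time for all schemes with four. The same boundary separates the games in which a few groups of identical punishers always suffice from those in which every punisher may need its own strategy.

Two questions remain open. The first is the complexity of finding an arbitrary certificate when the number of actions is between 4 and 26. The second concerns accuracy. Our reductions have exponentially small gaps once payoffs are scaled to $[0,1]$. By [8], [9], NP-hardness of minmax payoffs at inverse-polynomial error would put NP in quasi-polynomial time. We do not know whether time polynomial in $1/\varepsilon$ is possible with four or more actions.
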